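# How a Least Squares Seller That Keeps Its Data Reacts to a Competitor's Price Change

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller fits a linear monopoly model by least squares to all its past prices and sales, and charges the price that is optimal for the fit. After prices have converged, a competitor changes its price permanently. We determine the seller's long-run reaction for linear demand with bounded i.i.d. noise, with probability tending to one as the number $n$ of periods before the change grows.

Suppose that demand is positive, the relevant prices are interior, past prices have a stated minimum dispersion, and the seller's price differs from its average revenue per unit. Then the seller never follows a price cut. It answers a price increase by jumping to a root of an explicit quadratic, which is never the best response. The exception is that, if demand is noisy and total price dispersion is finite, increases below an explicit positive threshold are ignored.

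We also treat a seller that adds random experiments of order $k^{-1/4}$ in period $k$ and has past dispersion of order at least $\sqrt n$. A cut that leaves its price suboptimal is then followed abruptly in period $(c+o(1))n^{4/3}$, with $c$ explicit. An increase moves its price within $O(\sqrt n\log n)$ periods if past dispersion is of order $\sqrt n$.

## 1 Introduction

Many pricing systems estimate demand as a function of the seller's own price alone. Such a system never sees a competitor's price. It does see the effect of that price on sales, so it reacts to the competitor without having been designed to. This reaction determines what the competitor gains from a price change. It is also central to the Market Response Hypothesis studied by Cooper et al. (2015), according to which a monopoly model fitted under competition comes to incorporate the reactions of rivals.

Cooper et al. define a long-run reaction function by letting prices converge, moving one seller's price to a new constant value, and asking where the other seller's price goes. For a seller that estimates only the intercept, or only the slope, they find an affine function. For a seller that estimates both, they note that it is hard to tell whether the estimates even converge again. They proceed with the best response, which results if the old data are discarded.

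However, the seller in their model does not discard data, and nobody tells it that a change has occurred. What is its actual reaction function? One might expect the old data to be harmless, since they are eventually outnumbered and the seller's model is correctly specified once the competitor's price is constant.

We show that the old data determine the outcome. Our results concern linear demand with bounded i.i.d. noise and a change made after a long convergent history of $n$ periods.

1. The seller never follows a price cut.
2. It answers a price increase with a jump from its old price and demand $(p^*,d^*)$ to a point $(p,d)$ on the new demand curve. Without noise, this point satisfies $p^*/p+d^*/d=2$. The jump is upward if the seller's price exceeds its average revenue per unit, and downward if it falls short.
3. With noise and finite total price dispersion, there is a dead band. Small increases are ignored, and larger ones are answered after a delay proportional to $n$. We give the threshold, the delay and the new price.
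4. Standard price experiments restore the best response to a cut, but only after a delay of order $n^{4/3}$, whose leading constant we identify.

The first three results require positive demand, interior prices, a minimum dispersion of past prices, and a price that differs from average revenue per unit. The fourth requires dispersion of order at least $\sqrt n$, positive expected demand, and a new interior best response different from the old price.

Section 2 gives the model and Section 3 discusses earlier work. Section 4 states and proves the results, and Section 5 concludes. Proofs of the supporting results are in the Appendix.

## 2 Preliminaries and Overview of Results

We call the least squares seller the *learner*. In period $k+1$ it charges $p_k$ and its competitor charges $q_k$. The learner's demand is

$$d_{k+1}=\beta_0-bp_k+\beta_1q_k+\varepsilon_{k+1},\qquad b,\beta_1>0. \tag{1}$$

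The $\varepsilon_k$ are independent copies of a mean-zero random variable $\varepsilon$ with $|\varepsilon|\le\bar\varepsilon$. Deterministic demand, $\bar\varepsilon=0$, is allowed.

**The Learner.** For the data $(p_j,d_{j+1})$, $0\le j<k$, let $m_k$ be the mean price and $\bar d_k$ the mean demand. The *dispersion* is $S_k=\sum_{j<k}(p_j-m_k)^2$. We assume $p_0\ne p_1$, so $S_k>0$ for $k\ge2$. Write the least squares line as

$$\widehat\delta_k(z)=\bar d_k-s_k(z-m_k). \tag{2}$$

Estimated marginal revenue at price $z$ is then $\widehat\delta_k(2z)$. Given bounds $0<L<U$, the certainty equivalent price is

$$\tilde p_k=\begin{cases}\text{the point of }[L,U]\text{ nearest to }\tfrac12(m_k+\bar d_k/s_k),& s_k>0,\\ U,& s_k\le0.\end{cases} \tag{3}$$

**Convergent Histories.** As in Cooper et al. (2015), we take convergence before the change as given. A *convergent history* is a fixed infinite data sequence with two properties.

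- **[H1]** Both $p_k$ and $\tilde p_k$ converge to some $p^*\in(L,U)$.
- **[H2]** We have $d_k-\varepsilon_k^0\to d^*>\bar\varepsilon$, where $|\varepsilon^0_k|\le\bar\varepsilon$ and the empirical distribution of the $\varepsilon_k^0$ converges to the law of $\varepsilon$.

In model (1), [H2] holds almost surely on the event that $(p_k,q_k)\to(p^*,q^*)$ with $d^*=\beta_0-bp^*+\beta_1q^*>\bar\varepsilon$. It does not matter how the competitor chose its prices. Along a convergent history,

$$m_k\to p^*,\qquad \bar d_k\to d^*,\qquad s_k\to d^*/p^*,\qquad S_k=o(k).$$

Also, $S_k$ increases to a limit $S^*\in(0,\infty]$.

**The Price Change.** The learner holds the first $n$ observations of the history. From then on the competitor charges a constant $q$, and new demands follow (1) with fresh noise. Put

$$f(p)=\beta_0-bp+\beta_1q,\qquad \Delta=f(p^*)-d^*,\qquad p^{\rm B}=\frac{\beta_0+\beta_1q}{2b}. \tag{4}$$

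Thus $\Delta=\beta_1(q-q^*)$ is the shift in the learner's demand and $p^{\rm B}$ is its best response. Only the shift matters, so the results also cover several competitors or a change in market size.

We write w.h.p. for "with probability tending to 1 as $n\to\infty$", and $\mathbb E_k$ for expectation given the first $k$ observations. The letters $c,C$ denote positive constants that do not depend on $n$ or $k$ and may change from line to line. We omit the rounding of period indices.

**Overview of Main Results.** Theorem 1 treats a learner that charges $\tilde p_k$. It shows that the estimates converge again and identifies the limit price as $n\to\infty$. Theorem 2 and Proposition 1 treat a learner that adds decaying random experiments to $\tilde p_k$, and describe how long its reactions take.

## 3 Literature Review

Least squares learning of monopoly models in a duopoly goes back to Kirman (1975, 1983). Cooper et al. (2015) extend his continuum of stationary prices to asymmetric sellers and introduce the reaction functions studied here. Light and Wang (2026) relate correlated experiments to conjectural variations. Wu and Zeevi (2026) study the amount of exploration and the interaction of informed and oblivious sellers. These two papers concern the outcome of joint learning, rather than the response to a change made after convergence.

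The closest result is Theorem 3.3 of Baek et al. (2026), whose bounded pricing rule we use. They consider symmetric learners that start from a common mean price, in a fluid limit with vanishing initial variance. Prices stay at the initial mean if it lies between the Nash and monopoly prices, and otherwise move to the monopoly price. That alternative between staying and moving is an antecedent of Theorem 1. Their analysis also uses the invariance of the sign of price movements within certain cones. We treat a unilateral change in the discrete stochastic process over an infinite horizon. The dead band and the $n^{4/3}$ delay come from noise and experiments, which are absent from that fluid limit.

A monopolist that uses certainty equivalent prices can fail to learn; see Lai and Robbins (1982), den Boer and Zwart (2014), and Keskin and Zeevi (2018). Kaji et al. (2026a,b) show that this failure is generic in correctly specified Gaussian models. Their mechanism is that the gap between an action and its running average evolves multiplicatively to first order. Lemma 2 below is a version of this mechanism. It measures the gap from the sales-weighted average, which removes the additive remainder.

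Experiments that produce dispersion of order $\sqrt k$ give nearly optimal regret in a stationary market (Keskin and Zeevi 2014). Keskin and Zeevi (2017) design policies for changing demand, and Zhang et al. (2025) design policies for biased historical data. Theorem 2 measures the delay suffered by a seller that takes no such precautions.

Kinked reactions are classical in oligopoly theory. Sweezy (1939) postulated that rivals follow cuts and ignore increases, which is the reverse of what we derive. Ilut et al. (2020) obtain price rigidity from learning under ambiguity aversion. Earning more than the Stackelberg payoff by first training a learner and then switching is known for mean-based learners (Deng et al. 2019). Section 4.1 gives an example of this kind for least squares pricing.

## 4 Reactions to a Price Change

Let $u_k=p_k-m_k$ and $\omega_k=k/(k+1)$, and let $e_{k+1}=d_{k+1}-\widehat\delta_k(p_k)$ be the forecast error. The least squares recursions are

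$$m_{k+1}=m_k+\frac{u_k}{k+1},\qquad S_{k+1}=S_k+\omega_ku_k^2,\qquad s_{k+1}=s_k-\frac{\omega_ku_ke_{k+1}}{S_{k+1}}, \tag{5}$$

$$\widehat\delta_{k+1}(z)=\widehat\delta_k(z)+e_{k+1}\frac{S_k+ku_k(z-m_k)}{(k+1)S_{k+1}}. \tag{6}$$

For $k\ge n$, define the slope error $x_k=b-s_k$, the level error $g_k=f(m_k)-\bar d_k$, and $M_k=\sum_{j=n+1}^k\varepsilon_j$. Then $g_n\to\Delta$ and

$$g_k=\frac{ng_n-M_k}{k},\qquad e_{k+1}=g_k-x_ku_k+\varepsilon_{k+1}. \tag{7}$$

By (5) and (7), $S_{k+1}x_{k+1}=S_kx_k+\omega_ku_k(g_k+\varepsilon_{k+1})$. Summing gives

$$S_kx_k=S_nx_n+ng_n(m_k-m_n)+\sum_{j=n}^{k-1}\omega_ju_j\Big(\varepsilon_{j+1}-\frac{M_j}{j}\Big). \tag{8}$$

We also use

$$\sum_{k\ge j}\frac{u_k^2}{S_{k+1}^2}\le\frac2{S_j},\qquad |m_k-m_j|\le\sqrt{S_k/j}\quad(j\le k). \tag{9}$$

The first bound follows by telescoping $1/S_k$. The second follows from $S_k\ge\sum_{i<j}(p_i-m_k)^2$.

Fix a small $c_0>0$ and a compact interval $I\subset(L,U)$ whose interior contains $p^*$, and also the price $P$ of Theorem 1(b) when that case is considered. Call $k$ *regular* if $m_j\in I$ and $\bar d_j\ge c_0$ for $\min(k,n)\le j\le k$. Throughout, $k$ and $n$ are large and $p_k-\tilde p_k\to0$ uniformly.

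**Lemma 1.** *If $k$ is regular, then $|s_k|,|s_{k+1}|\le C$. Suppose also that $z\in I$, and that $s_k>0$ or $2z\ge m_k$. Then*

$$\tilde p_k-z=\pi_k(z)\,\widehat\delta_k(2z),\qquad c\le\pi_k(z)\le C.$$

*Moreover $s_k\pi_k(z)\le1/2$, with equality if $\tilde p_k\in(L,U)$.*

### 4.1 The Case without Price Experiments

In this subsection $p_k=\tilde p_k$ for all large $k$, both along the history and after the change, and we assume

$$S^*>\tfrac9{16}(p^*)^2. \tag{10}$$

Since $S_k$ is a sum and not an average, a moderate amount of early price variation suffices for (10).

**The Direction of a History.** The learner's average revenue per unit sold, and its estimated marginal revenue at that price, are

$$y_k=\frac{\sum_{j<k}p_jd_{j+1}}{\sum_{j<k}d_{j+1}}=m_k-\frac{s_kS_k}{k\bar d_k},\qquad F_k=\widehat\delta_k(2y_k). \tag{11}$$

Along the history, $y_k\to p^*$ and $F_k\to0$. By Lemma 1, $F_k$ and $p_k-y_k$ have the same sign. Lemma 2 will show that this sign is eventually constant. We call it the *direction* $\sigma$ of the history. If $\sigma=0$, the price is exactly constant from some period on, and we exclude this degenerate case.

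The stationary histories constructed in Proposition 4 of Cooper et al. (2015) have $p_k=m_k>y_k$, so their direction is $+1$.

**The Threshold and the Delay.** Call the history *dormant* if $\operatorname{Var}\varepsilon>0$ and $S^*<\infty$. If it is not dormant, set $\Delta_c=0$ and $\tau=1$.

In all cases let $D(t)=f(p^*)-\Delta/t$ for $t\ge1$. This is the limiting mean demand after $tn$ periods if the learner's price has not moved. For a dormant history and $\Delta\ge0$, put $\theta=(p^*)^2/(2S^*)$ and

$$\psi(t)=\mathbb E\log\Big(1-\theta+\theta\,\frac{f(p^*)+\varepsilon}{D(t)}\Big),\qquad \Lambda(t)=\mathbb E\log\Big(1+\frac{\theta\varepsilon}{d^*}\Big)+\int_1^t\psi(r)\,dr. \tag{12}$$

By Lemma A–1, there is a unique $\Delta_c>0$ at which $\max_t\Lambda(t)=0$. For $\Delta>\Delta_c$, let $\tau>1$ be the smallest zero of $\Lambda$.

**The New Price.** For $\Delta>\Delta_c$, consider the equation

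$$f(p)(2p-p^*)=D(\tau)\,p,\qquad\text{that is,}\qquad \frac{p^*}{p}+\frac{D(\tau)}{f(p)}=2. \tag{13}$$

The concave quadratic $f(p)(2p-p^*)-D(\tau)p$ is negative at $p^*/2$. At both $p=p^*$ and $p=p^{\rm B}$ it equals $p\Delta/\tau>0$. Its roots therefore satisfy

$$p^*/2<p^-<\min(p^*,p^{\rm B}),\qquad p^+>\max(p^*,p^{\rm B}).$$

Let $P=p^+$ if $\sigma=+1$, and $P=p^-$ if $\sigma=-1$.

**Theorem 1.** *Consider a learner without experiments and a convergent history that satisfies (10) and has $\sigma\ne0$. Fix $\eta>0$.*

*(a) Suppose $\Delta<\Delta_c$ and $f(p^*)>\bar\varepsilon$. Then w.h.p. the estimates and prices converge after the change, and $|p_k-p^*|\le\eta$ for all $k\ge n$.*

*(b) Suppose $\Delta>\Delta_c$, $f(U)>\bar\varepsilon$, and $P\in(L,U)$. Then w.h.p. the estimates and prices converge after the change, and*

$$|p_k-p^*|\le\eta\ \text{ for } n\le k\le(\tau-\eta)n,\qquad |p_k-P|\le\eta\ \text{ for all } k\ge(\tau+\eta)n.$$

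For example, suppose demand is deterministic and $p^*$ was a best response before the change, so that $d^*=bp^*$. The long-run change in the learner's price is

$$0\quad\text{if }\Delta<0,\qquad\qquad \frac{\Delta+\sigma\sqrt{\Delta^2+2bp^*\Delta}}{2b}\quad\text{if }\Delta>0.$$

The best response changes by $\Delta/(2b)$. The true reaction function has slope zero on one side of $q^*$ and infinite slope on the other.

**Market Response Hypothesis.** If the learner's price affects the competitor's demand, then a linear monopoly model of the competitor can capture competition only when the learner's reaction function is affine (Cooper et al. 2015, Section 2). The function in Theorem 1 equals $p^*$ below the threshold and differs from $p^*$ above it. Hence no choice of parameters captures competition on an interval of prices that covers both cases of the theorem.

**Effects on Revenues.** A competitor can exploit the kink. Let each seller's demand be 1, minus its own price, plus 0.6 times the other's price, with no noise and $[L,U]=[0.3,1.4]$. In the first four periods, let the sellers charge $5/7\pm0.3$ in all four combinations. Least squares pricing then stays at the Nash price $5/7$, with $\sigma=+1$ and $S^*=0.36$, so (10) holds.

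Suppose the competitor eventually raises its price to $5/4$. Equation (13) gives $P=5/4$. The continuation is again a convergent history, so the competitor can later cut to its best response $7/8$, and the learner will not follow.

With two sufficiently late price changes, and no monitoring or threats, the competitor's long-run revenue per period comes arbitrarily close to $49/64\approx0.766$. Its Nash revenue is $0.510$, its Stackelberg revenue is $0.515$, and its cooperative revenue is $0.625$.

**Intuition for the Theorem and Intermediate Results.** Unexpectedly high sales push the learner's price away from $y_k$, and unexpectedly low sales pull it toward $y_k$. After a competitor's cut, sales disappoint. The price collapses onto $y_k$, and the data cease to carry information about the slope.

After an increase, the gap grows exponentially. The fitted line then pivots about the center of the old data until it predicts demand correctly at the price it recommends. This condition is (13).

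**Lemma 2.** *If $k$ is regular and $y_k\in I$, then $F_{k+1}=R_kF_k$, where*

$$R_k=1+\frac{\gamma_ke_{k+1}}{S_{k+1}}+O(1/k),\qquad\gamma_k=\pi_k(y_k)(2y_k-m_k). \tag{14}$$

*We have $c\le R_k\le C$ in each of two cases:*

*(i) $S_k$ exceeds a sufficiently large constant;*

*(ii) $d_{k+1}\ge0$, and $m_k$ and $y_k$ are within a sufficiently small $\eta$ of $p^*$.*

*If (ii) holds and $|F_k|\le\eta$, then $\gamma_k\ge c$ and, with $\theta_k=(p^*)^2/(2S_k)$,*

$$\log R_k=\log\Big(1-\theta_k+\theta_k\frac{d_{k+1}}{\bar d_k}\Big)+O(\eta/S_k). \tag{15}$$

For regular $k$ with $y_k\in I$, Lemma 1 and (11) also give

$$|u_k|\le C\big(|F_k|+S_k/k\big),\qquad|y_{k+1}-y_k|\le C|F_k|/k. \tag{16}$$

Because the logarithm in (15) is concave, noise shrinks the gap. In a dormant history the gap becomes exponentially small, and an increase must undo this before the price can move. This creates the dead band.

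**Lemma 3.** *Along a dormant history, $n^{-1}\log|F_n|\to\Lambda(1)<0$. Along any other history, $S_n\log(1/|F_n|)=o(n)$.*

The last lemma describes what happens once the gap is no longer so small.

**Lemma 4.** *Assume the hypotheses of Theorem 1(b). Let $N\ge n$ be a stopping time with $\sigma F_N>0$ w.h.p. Suppose that, in probability,*

$$m_N,y_N\to p^*,\quad \bar d_N\to D(\tau),\quad S_N\to S^*,\quad F_N\to0,\quad \frac{S_N}{N}\log\frac1{|F_N|}\to0.$$

*Then for every $\eta>0$, w.h.p. the estimates and prices converge and $|p_k-P|\le\eta$ for all $k\ge(1+\eta)N$.*

**Proof of Theorem 1.** As long as $F_k$ has stayed near 0 and $m_k,y_k$ near $p^*$, demands are positive, $k$ is regular, and Lemma 2(ii) applies. On bounded subsets of $[0,\infty)$ we have $\sqrt R\le1+(R-1)/2-c(R-1)^2$. Thus (7), (14) and (16) give

$$\mathbb E_k\sqrt{R_k}\le1+\frac{\gamma_kg_k}{2S_{k+1}}+\frac{C|F_k|}{S_k}+\frac Ck-\frac{c\operatorname{Var}\varepsilon}{S_k^2}. \tag{17}$$

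While the right side is at most $1-1/k$, the process $k|F_k|^{1/2}$ is a supermartingale.

*Case 1: $\Delta<0$.* Take $\eta$ small, and let $\rho$ be the first $k\ge n$ with $|F_k|>\eta n^2/k^2$. Before $\rho$, (16) gives $|y_k-p^*|\le C\eta$ and

$$S_{k+1}\le o(n)+C\eta^2n+C\sum_{j=n}^kS_j^2/j^2.$$

By induction and (11), $S_k\le C_1\eta^2n$ and $|m_k-p^*|\le C\eta$, with constants independent of $\eta$.

By the Hájek–Rényi inequality (A–1), outside an event of probability at most $C\eta$,

$$|M_k|\le|\Delta|n/4+k/(\eta n)\qquad\text{for all }k\ge n.$$

As long as this holds, $g_k\le-|\Delta|n/(2k)+1/(\eta n)$. The last term can be omitted when there is no noise. Otherwise it contributes at most $C\eta/S_k^2$ to (17) and is absorbed by the variance term. For small $\eta$, the right side of (17) is therefore at most

$$1-\frac{cn}{kS_k}+\frac Ck\le1-\frac1k.$$

The maximal inequality for the stopped supermartingale gives $\mathbb P(\rho<\infty)\le C\eta+(|F_n|/\eta)^{1/2}$.

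On $\{\rho=\infty\}$, (16) shows that $y_k$ converges. Also $p_k-y_k\to0$, and all prices are within $C\eta$ of $p^*$. Since $g_k\to0$ almost surely, $\bar d_k$ and $s_k=\bar d_k/(2p_k-m_k)$ converge too. As $F_n\to0$ and $\eta$ is arbitrary, (a) follows in this case.

*Case 2: the history is dormant and $\Delta\ge0$.* Now let $\rho$ be the first $k\ge n$ with $|F_k|>k^{-2}$. By (16) and induction, $S_k=S^*+o(1)$ and $m_k,y_k=p^*+o(1)$, uniformly up to $\rho$.

Fix $K$. By (7), $\bar d_k-D(k/n)\to0$ uniformly in probability on this range. Apply Lemma 3, (15), and Kolmogorov's inequality for the independent bounded variables

$$\log\big(1-\theta+\theta(f(p^*)+\varepsilon_{k+1})/D(k/n)\big).$$

We obtain

$$\max_{n\le k\le\min(\rho,Kn)}\Big|\frac1n\log|F_k|-\Lambda(k/n)\Big|\to0\quad\text{in probability}. \tag{18}$$

Suppose $\Delta<\Delta_c$. Then $\max\Lambda<0$, so w.h.p. $\rho>Kn$ and $|F_{Kn}|\le e^{-cn}$. By (7) and the strong law, w.h.p. $|g_k|\le C/K$ for all $k\ge Kn$. Since $S_k$ is bounded before $\rho$, for large $K$ the right side of (17) is at most $1-1/k$ when $Kn\le k<\rho$. Hence $\mathbb P(\rho<\infty)\le o(1)+Kne^{-cn/2}$, and (a) follows as in Case 1.

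Suppose $\Delta>\Delta_c$. By Lemma A–1, $\Lambda$ is negative before $\tau$ and positive just after it. So (18) gives $\rho/n\to\tau$ in probability. W.h.p., $\rho^{-2}<\sigma F_\rho\le C\rho^{-2}$. Lemma 4 with $N=\rho$ proves (b).

*Case 3: the history is not dormant and $\Delta>0$.* By Lemma 3, Lemma 4 applies with $N=n$. □

### 4.2 The Case with Price Experiments

Now suppose that after the change the learner charges

$$p_k=\tilde p_k+\zeta_k\xi_k,\qquad \zeta_k=\zeta k^{-1/4}. \tag{19}$$

Here $\zeta>0$, and the $\xi_k$ are independent fair signs, independent of the noise. The perturbation is not truncated at $L$ or $U$. We consider histories with $S_k\ge c\sqrt k$ for large $k$. This holds almost surely if the learner has always experimented in this way (see the proof of Lemma 5).

The old data are outnumbered after order $n$ periods, while the experiments need order $n^2$ periods to produce dispersion of order $n$. The reaction to a cut occurs on neither scale.

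**Theorem 2.** *Consider rule (19) and a convergent history with $S_k\ge c\sqrt k$ for large $k$. Suppose $\Delta<0$, $f(p^*)>0$, and $p^{\rm B}\in(L,U)\setminus\{p^*\}$. Define*

$$T_n=\left(\frac{n\,|\Delta|\,p^*}{4\zeta b\,|p^*-p^{\rm B}|}\right)^{4/3}.$$

*Then for every $\eta>0$, w.h.p.,*

$$|p_k-p^*|\le\eta\ \text{ for } n\le k\le(1-\eta)T_n,\qquad|p_k-p^{\rm B}|\le\eta\ \text{ for all } k\ge(1+\eta)T_n.$$

If $p^*$ was a best response before the cut, then $T_n=(np^*/(2\zeta))^{4/3}$. In that case the delay depends on neither the size of the cut nor the noise.

An increase is noticed far sooner.

**Proposition 1.** *Consider rule (19), a convergent history, and $\Delta>0$. Let $n\to\infty$ through values with $c\sqrt n\le S_n\le C\sqrt n$. There is $\eta>0$ such that the first $k\ge n$ with $|p_k-p^*|\ge\eta$ satisfies $k-n=O(\sqrt n\log n)$ in probability.*

**Intuition for the Theorem and an Intermediate Result.** Put

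$$\tilde u_k=\tilde p_k-m_k,\qquad V_k=\tilde u_k^2+\zeta_k^2,\qquad x^*=b-\frac{f(p^*)}{p^*}=\frac{2b(p^*-p^{\rm B})}{p^*}.$$

For $k\gg n$ and prices near $p^*$, the drift of $\tilde u_k$ is roughly proportional to

$$\frac{n\Delta}{k}\,\tilde u_k-x^*(\tilde u_k^2+\zeta_k^2).$$

The first term, due to the old data, holds the price in place. This quadratic has a stable root while $n|\Delta|/k>2|x^*|\zeta_k$. The root disappears at $k=T_n$.

To make this precise, let $J_k=\bar d_k/m_k-s_k=\widehat\delta_k(2m_k)/m_k$. For regular $k$, Lemma 1 gives $\tilde u_k=\kappa_kJ_k$, where $\kappa_k=m_k\pi_k(m_k)\in[c,C]$.

**Lemma 5.** *Under the assumptions of Theorem 2, w.h.p. the following hold for all $n\le i\le k$, with error terms uniform as $n\to\infty$:*

$$g_k=\frac{ng_n}{k}+O(k^{-2/5}),\qquad |m_k-m_i|\le\sum_{j=i}^{k-1}\frac{|\tilde u_j|}{j}+i^{-2/5}, \tag{20}$$

$$S_kx_k=n\Delta(m_k-p^*)+o(n+S_k), \tag{21}$$

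*and, if $k$ is regular,*

$$J_k-J_i=\sum_{j=i}^{k-1}\left[\frac{\tilde u_jg_j-(x_j+o(1))V_j}{S_j}+O\Big(\frac{|\tilde u_j|+n/j}{j}\Big)\right]+O(i^{-2/5}). \tag{22}$$

**Proof of Theorem 2.** Work on the event of Lemma 5 and take $\eta\le1/2$. For $n\le k\le2T_n$ we have $k^{-2/5}=o(n/k)$, so $g_k=(\Delta+o(1))n/k$.

*Step 1: a barrier.* Let $w_k=kJ_k/n$, $W_k=\kappa_kw_k$, and

$$Z_k=k\zeta_k/n=(k/T_n)^{3/4}Z^*,\qquad Z^*=|\Delta|/(2|x^*|).$$

By [H1], $w_n\to0$. While $w$ is bounded and the periods are regular and at most $T_n$, (22) shows that one-step changes of $w$ are $o(1)$. The $j$th summand of (22), multiplied by $j^2/n$, equals

$$\frac n{S_j}\Big[\Delta W_j-x_j(W_j^2+Z_j^2)+o(1)\Big]+O(1+|W_j|). \tag{23}$$

Let $0<r'<r$ and suppose $|w|$ starts below $r'$. Suppose that until $|w|$ reaches $r$, whenever $|w_j|\ge r'$, expression (23) has sign opposite to $w_j$ and absolute value at least $r$. Then $|w|$ does not reach $r$.

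Indeed, suppose it first does so at $k$, and let $i$ be its last entry into $[r',\infty)$. The sign of $w$ is constant on $[i,k]$, so (22) gives the contradiction

$$|J_k|\le(r'+o(1))\frac ni-r\Big(\frac ni-\frac nk\Big)<\frac{rn}k.$$

*Step 2: no reaction before $(1-\eta)T_n$.* First consider $n\le j\le n^{7/6}$, where $Z_j\to0$. Take $r$ small and $r'=r/2$. Until $|w|$ reaches $r$, we have $|\tilde u_j|\le Crn/j$. By (5) and (20), $S_j\le Cr^2n$ and $|m_j-p^*|\le Cr$. The periods are regular because $\bar d_j=f(m_j)-g_j\ge f(p^*)/2$.

Since $\Delta<0$, when $|w_j|\ge r'$ expression (23) points toward zero with magnitude at least $c/r-C\ge r$. Step 1 applies. As $r$ is arbitrary, $w_j\to0$, $m_j\to p^*$ and $S_j=o(n)$, uniformly on this range.

Next consider $n^{7/6}\le j\le(1-\eta)T_n$. While $w$ is bounded, the same estimates give $S_j=o(n)$, $m_j\to p^*$ and $J_j\to0$. Consequently $x_j\to x^*$ and $\kappa_j\to\kappa^*=(p^*)^2/(2f(p^*))$. At $|W_j|=Z^*$, the bracket in (23) points toward zero with magnitude at least

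$$|\Delta|Z^*-|x^*|\big((Z^*)^2+Z_j^2\big)-o(1)=|x^*|\big((Z^*)^2-Z_j^2\big)-o(1).$$

This is bounded away from zero, and $n/S_j\to\infty$. Step 1 therefore applies with $r=Z^*/\kappa^*$ and $r'$ close to $r$. This proves the first assertion.

*Step 3: dispersion grows by $(1+\eta)T_n$.* Let $k_l=(1+l\eta/3)T_n$ for $l=1,2,3$. Fix $B$, and suppose for a contradiction that $S_{k_3}\le Bn$ for arbitrarily large $n$.

Step 2 and (9), with $j=T_n/2$, give $m_k\to p^*$ uniformly on $[n,k_3]$. All these periods are therefore regular. Also $S_kx_k=o(n)$ by (21), and $x_k=x^*+J_k+o(1)$ on $[k_1,k_3]$.

Since $\sum_{n\le k<k_3}u_k^2=O(n)=o(T_n)$, some $k\in[k_2,k_3]$ has $u_k=o(1)$, and hence $x_k=x^*+o(1)$. As $x^*\ne0$ and $S$ is nondecreasing, $\bar S:=S_{k_2}=o(n)$.

Assume $x^*>0$; otherwise apply the following argument to $-J$. There is $\nu>0$ such that on $[k_1,k_2]$,

$$|g_j|\le2(x^*-3\nu)\zeta_j,\qquad\text{and hence}\qquad|\tilde u_jg_j|\le(x^*-3\nu)V_j.$$

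Put $\bar\zeta=n^{-1/3}$, which is of the same order as $\zeta_j$ and $n/j$ on this range. The $O$-term in each summand of (22) is $o(V_j/S_j)$, because $S_j=o(j\bar\zeta)$. So whenever $J_j\ge-2\nu$, that summand is at most

$$-c\,(J_j^2+\bar\zeta^2)/\bar S.$$

The final remainder in (22) is $o(\bar\zeta)$.

Consider the periods in $[k_1,k_2]$ before $J$ first falls below $-2\nu$. Between its first and last visits to a band $[l\bar\zeta,(l+1)\bar\zeta)$, $l\in\mathbb Z$, the process $J$ falls by at most $\bar\zeta$. By (22), the number of visits is at most

$$1+\frac{C\bar S}{(1+l^2)\bar\zeta}.$$

Since $J$ is bounded, there are $O(1/\bar\zeta)$ bands. Thus $J$ falls below $-2\nu$ within $O(\bar S/\bar\zeta)=o(T_n)$ periods.

It then stays below $-\nu$ until $k_2$, because one-step changes are $o(1)$ and all summands with $J_j\ge-2\nu$ are negative. So $|u_j|\ge c$ for order $T_n$ periods, which contradicts $\bar S=o(n)$.

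*Step 4: the best response.* We have shown that $S_{k_3}>Bn$ for every fixed $B$ and all large $n$. By (20) and (21), $x_k\to0$ and $g_k\to0$ uniformly over $k\ge k_3$. Since $\widehat\delta_k(z)=f(z)-g_k+x_k(z-m_k)$, the second assertion follows from (3). □

## 5 Concluding Remarks

Under our assumptions, a seller that keeps its data and estimates both parameters of a monopoly model reacts very differently from a best responder. Without experiments, it ignores cuts, and any jump it makes ends away from the best response. Experiments designed for a stationary market correct the response to a cut only after a delay much longer than the history that caused it. Neither effect requires adjustment costs or strategic intent.

Several cases remain open. We assume convergence before the change. Theorem 1 does not cover $\Delta=\Delta_c$ or histories that violate (10), in which the direction may reverse. Proposition 1 shows that an experimenting learner moves quickly after an increase, but does not identify where it goes. It would also be useful to know how quickly a seller must discount old data for the asymmetry to disappear.

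## References

J. Baek, V. F. Farias, and F. Wu. Misspecified estimate-then-optimize leads to supra-competitive prices. arXiv:2605.16064, 2026.

W. L. Cooper, T. Homem-de-Mello, and A. J. Kleywegt. Learning and pricing with models that do not explicitly incorporate competition. *Operations Research*, 63(1):86–103, 2015.

A. V. den Boer and B. Zwart. Simultaneously learning and optimizing using controlled variance pricing. *Management Science*, 60(3):770–783, 2014.

Y. Deng, J. Schneider, and B. Sivan. Strategizing against no-regret learners. In *Advances in Neural Information Processing Systems 32*, 2019.

C. Ilut, R. Valchev, and N. Vincent. Paralyzed by fear: Rigid and discrete pricing under demand uncertainty. *Econometrica*, 88(5):1899–1938, 2020.

T. Kaji, M. Kandori, and Y. Yamamoto. Persistent misperception with correctly specified models, Part I: General smooth policy. arXiv:2611.39026, 2026a.

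T. Kaji, M. Kandori, and Y. Yamamoto. Persistent misperception with correctly specified models, Part II: Rational under-learning. arXiv:2611.39027, 2026b.

N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research*, 62(5):1142–1167, 2014.

N. B. Keskin and A. Zeevi. Chasing demand: Learning and earning in a changing environment. *Mathematics of Operations Research*, 42(2):277–307, 2017.

N. B. Keskin and A. Zeevi. On incomplete learning and certainty-equivalence control. *Operations Research*, 66(4):1136–1167, 2018.

A. P. Kirman. Learning by firms about demand conditions. In *Adaptive Economic Models*, pages 137–156. Academic Press, 1975.

A. P. Kirman. Mistaken beliefs and resultant equilibria. In *Individual Forecasting and Aggregate Outcomes*, pages 147–166. Cambridge University Press, 1983.

T. L. Lai and H. Robbins. Iterated least squares in multiperiod control. *Advances in Applied Mathematics*, 3(1):50–73, 1982.

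B. Light and W. Wang. Conjectural variations in competitive dynamic pricing: A learning foundation via experimentation design and feedback structure. arXiv:2602.12888, 2026.

P. M. Sweezy. Demand under conditions of oligopoly. *Journal of Political Economy*, 47(4):568–573, 1939.

Y. Wu and A. Zeevi. Oblivious learning and collusive pricing. arXiv:2606.05363, 2026.

Y. Zhang, R. Zhu, and Q. Xie. Contextual online pricing with (biased) offline data. arXiv:2507.02762, 2025.

## Appendix

We use two standard inequalities. For positive nondecreasing $t_k$, the Hájek–Rényi inequality states that

$$\mathbb P\big(|M_k|\ge t_k\text{ for some }k>n\big)\le\operatorname{Var}\varepsilon\sum_{k>n}t_k^{-2}. \tag{A–1}$$

For martingale differences with predictable bounds $|\mu_{j+1}|\le c_j$, and for $\lambda,t>0$, Hoeffding's lemma and the supermartingale maximal inequality give

$$\mathbb P\Big(\Big|\sum_{j=i}^{k-1}\mu_{j+1}\Big|>\frac\lambda2\sum_{j=i}^{k-1}c_j^2+t\text{ for some }k\Big)\le2e^{-\lambda t}. \tag{A–2}$$

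**Lemma A–1.** *For a dormant history there is $\Delta_c>0$ such that $\max_t\Lambda(t)$ has the sign of $\Delta-\Delta_c$ for all $\Delta\ge0$. If $\Delta>\Delta_c$, then $\psi(\tau)>0$.*

**Proof.** By (10), $\theta<8/9$. The function $\psi$ is continuous in $(\Delta,t)$ and nonincreasing in $t$. Jensen's inequality gives $\Lambda(1)<0$ and $\lim_{t\to\infty}\psi(t)<0$. So $\Lambda$ is concave, and its maximum is attained and is continuous in $\Delta$. At $\Delta=0$ the maximum is $\Lambda(1)$.

The ratio in $\psi$ is the product of $f(p^*)/D(t)$ and $1+\varepsilon/f(p^*)$. As $\Delta$ increases, the first factor strictly increases and the second decreases in the convex order. Thus $\psi(t)$ strictly increases, and so does $\max\Lambda$ once it exceeds $\Lambda(1)$.

As $\Delta\to\infty$, $\psi(t)$ increases to $\log(1+\theta/(t-1))$, whose integral over $(1,\infty)$ diverges. This proves the first claim. The second follows from concavity of $\Lambda$. □

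**Proof of Lemma 1.** If $s_k\le0$ then $\tilde p_k=U$. If $s_k$ is large then $\tilde p_k\le\max(L,3m_k/4)$. So there is $C_0$ such that $|s_k|\ge C_0$ implies $|u_k|\ge c$. In that case, (5) expresses $s_{k+1}$ as a convex combination of $s_k$ and the bounded number $(\bar d_k-d_{k+1})/u_k$. If $|s_k|<C_0$, then (5) bounds $s_{k+1}$ directly. Slopes are bounded along the history, so the first claim follows by induction.

If $\tilde p_k\in(L,U)$, then $\widehat\delta_k(2z)=2s_k(\tilde p_k-z)$ and $s_k\ge c_0/(2U)$. We take $\pi_k(z)=1/(2s_k)$.

Otherwise $|\tilde p_k-z|\ge c$, and $\widehat\delta_k(2z)$ is bounded and has the sign of $\tilde p_k-z$. When $s_k>0$, its absolute value is at least $2s_k|\tilde p_k-z|$. When $s_k\le c_0/(4U)$, it is at least $c_0/2$. These bounds give the remaining claims. □

**Proof of Lemma 2.** Lemma 1 applies to $z=y_k$, because $s_k\le0$ implies $y_k\ge m_k$. Write $\pi=\pi_k(y_k)$. By (11), $u_k=\pi F_k-s_kS_k/(k\bar d_k)$. Hence

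$$S_k+ku_k(2y_k-m_k)=F_k\big(k\gamma_k+S_k/\bar d_k\big).$$

Insert this in (6) with $z=2y_k$. Since

$$y_{k+1}-y_k=\frac{\pi F_k\,d_{k+1}}{(k+1)\bar d_{k+1}},$$

replacing $2y_k$ by $2y_{k+1}$ changes the result by $O(|F_k|/k)$. This proves (14), the upper bound on $R_k$, and case (i).

In case (ii) we have $\gamma_k\ge c$, and

$$\gamma_k\widehat\delta_k(p_k)=(2y_k-m_k)\big[p_k-y_k+s_k\pi(2y_k-p_k)\big].$$

The right side is affine in $s_k\pi$. If $s_k>0$, then $0<s_k\pi\le1/2$. If $s_k\le0$, then $F_k\ge-s_k(2y_k-m_k)$, so

$$-\frac{p_k-y_k}{2y_k-m_k}\le s_k\pi\le0.$$

At the three endpoints, in increasing order, the right side equals

$$u_k^2,\qquad p^*u_k,\qquad p^*(p^*+u_k)/2,$$

each up to $O(\eta)$. Each of these is at most $u_k^2+\frac9{16}(p^*)^2$. As $d_{k+1}\ge0$, (10) and (14) give

$$R_k\ge\frac{S_k-\frac9{16}(p^*)^2-C\eta}{S_{k+1}}-\frac Ck\ge c.$$

Suppose also that $|F_k|\le\eta$. Then $p_k$ is interior, $u_k=O(\eta)$, and

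$$s_k=\frac{\bar d_k-F_k}{2y_k-m_k}=\frac{\bar d_k}{p^*}+O(\eta).$$

Thus $\gamma_k=(p^*)^2/(2\bar d_k)+O(\eta)$ and $e_{k+1}=d_{k+1}-\bar d_k+O(\eta)$. By (11), $S_k/k=O(\eta)$. Substituting in (14) and using $\theta_k<8/9$ gives (15). □

**Proof of Lemma 3.** Along the history, (15) holds with error $o(1/S_k)$. If $S^*<\infty$, averaging it and using [H2] gives

$$n^{-1}\log|F_n|\to\mathbb E\log\Big(1+\frac{(p^*)^2\varepsilon}{2S^*d^*}\Big).$$

This settles both the dormant case and the noiseless case with $S^*<\infty$.

Now let $S^*=\infty$. Whenever $|F_k|\le S_k/k$, (5) and (16) give $1/S_k-1/S_{k+1}\le C/k^2$. If this held for all large $k$, then $1/S_k\le C/k$, contradicting $S_k=o(k)$.

So the last index $i\le n$ with $|F_i|>S_i/i$ tends to infinity with $n$. Summing the same inequality over $i<k<n$ gives $S_n/S_i\to1$. By (15),

$$S_k\log R_k=\frac{(p^*)^2}{2d^*}\,\varepsilon^0_{k+1}+o(1).$$

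Partial sums of the $\varepsilon_k^0$ up to $n$ are $o(n)$, so $S_n\log(F_n/F_i)=o(n)$. Finally, $S_n\log(1/|F_i|)\le2S_i\log(i/S_i)=o(i)$. □

**Proof of Lemma 4.** By conditioning at $N$ and passing to subsequences, we may assume that $N$ and the state at $N$ are deterministic. Equations (7) and (8) then hold with $N$ in place of $n$. All later demands are at least $f(U)-\bar\varepsilon>0$.

Put $s^\circ=f(P)/P$, $x^\circ=b-s^\circ$, and $\ell(z)=s^\circ(2P-z)$. By (13), the line $\ell$ passes through $(p^*,D(\tau))$ and $(P,f(P))$. Thus $f(z)-\ell(z)=-x^\circ(z-P)$. Evaluating at $p^*$ gives $\sigma x^\circ>0$.

Let $v_k=s^\circ-s_k$ and $h_k=\bar d_k-\ell(m_k)$. While $k$ is regular and $2P-m_k\ge c$, Lemma 1 gives

$$p_k-P=\pi_k(P)\big(h_k+v_k(2P-m_k)\big). \tag{A–3}$$

Also $e_{k+1}=-x^\circ(p_k-P)-h_k-v_ku_k+\varepsilon_{k+1}$. If $y_k\in I$ and $\sigma F_k>0$, then $\sigma u_k\ge-CS_k/k$ by (11). Substituting in (5) gives

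$$v_{k+1}-v_k=\frac{\omega_k}{S_{k+1}}\Big(-a_kv_k+O(|u_kh_k|)+u_k\varepsilon_{k+1}\Big)+O(1/k)\,\mathbf 1\{\sigma u_k<0\}. \tag{A–4}$$

Here $a_k=u_k^2+|x^\circ u_k|\,\pi_k(P)(2P-m_k)$ lies between $c|u_k|$ and $C|u_k|$.

*Step 1: the price reaches a neighborhood of $P$ in $o(N)$ periods.* Choose $N'$ such that

$$N'-N=o(N),\qquad \frac{N'-N}{S_N\log(1/|F_N|)}\to\infty.$$

Uniformly on $[N,N']$, we have $m_k,y_k\to p^*$, $\bar d_k\to D(\tau)$ and $h_k\to0$. Lemma 2(ii) keeps $\sigma F_k>0$ there.

Fix a small $\eta_1>0$ and a large $B$. Let $N_1$ be the first $k\ge N$ with $|v_k|\le\eta_1$ and $S_k\ge B$, or $N'$ if that is earlier. Constants in this step may depend on $\eta_1$ and $B$. Put

$$Q=\sum_{N\le k<N_1}|u_k|/S_{k+1}.$$

If $k<N_1$ and $|v_k|\le\eta_1$, then $S_k<B$, and $|u_k|\ge c$ by (A–3). There are boundedly many such periods. In all other periods before $N_1$, (A–4) gives

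$$\mathbb E_k[v_{k+1}^2-v_k^2]\le-\frac{c|u_k|}{S_{k+1}}+\frac Ck+\frac{Cu_k^2}{S_{k+1}^2}.$$

Since $v$ is bounded, summing and using (9) yields $\mathbb EQ\le C$. Also $\log(S_{N_1}/S_N)\le CQ$, so $S_{N_1}/S_N$ is bounded in probability.

Next consider the concave function

$$\vartheta\mapsto\mathbb E\log\big(1-\vartheta+\vartheta(f(p^*)+\varepsilon)/D(\tau)\big).$$

It vanishes at 0 and has positive derivative there. If $S^*<\infty$, it is positive at $(p^*)^2/(2S^*)$. This follows from Lemma A–1 in the dormant case, and is immediate without noise. In every case, the function is at least $c\vartheta$ on $[0,\theta_N]$.

By (15), $\mathbb E_k\log R_k\ge c/S_k$ when $|F_k|$ is below a small constant. When $|F_k|$ is above that constant, $|u_k|\ge c$ and $|\log R_k|\le C/S_k$. In both cases,

$$\mathbb E_k\log R_k\ge c/S_k-C|u_k|/S_{k+1}.$$

Since $F$ is bounded, summing gives

$$\mathbb E\sum_{N\le k<N_1}1/S_k\le C\log(1/|F_N|).$$

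Now $N_1-N\le S_{N_1}\sum_{N\le k<N_1}1/S_k$, which is $O(S_N\log(1/|F_N|))$ in probability. Thus $N_1<N'$ w.h.p.

*Step 2: the price stays near $P$ until $KN$.* Fix $K$, and let $\eta_2>0$ be small compared with $1/K$. Consider the periods from $N_1$ until $KN$, or until $|v_k|+|h_k|$ first exceeds $\eta_2$. In these periods,

$$p_k=P+O(\eta_2),\qquad m_k-P=\frac{N_1}{k}(m_{N_1}-P)+O(\eta_2).$$

Thus $\sigma u_k>0$ and $2P-m_k\ge c$. The periods are regular, $y_k\in I$, and Lemma 2(i) preserves the sign of $F_k$.

Define the martingale

$$X_k=\sum_{j=N_1}^{k-1}\frac{\omega_ju_j\varepsilon_{j+1}}{S_{j+1}}.$$

By (9) it converges almost surely, and $X^*=\sup_k|X_k|$ satisfies $\mathbb E(X^*)^2\le C/B$. For large $B$, $\alpha_k=\omega_ka_k/S_{k+1}$ lies in $[0,1]$, and (A–4) becomes

$$v_{k+1}-X_{k+1}=(1-\alpha_k)(v_k-X_k)+\alpha_k\big(O(|h_k|)-X_k\big).$$

Hence $|v_k|\le\eta_1+2X^*+C\max_{N_1\le j<k}|h_j|$. Moreover,

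$$(k+1)h_{k+1}=kh_k-x^\circ(p_k-P)+\varepsilon_{k+1}.$$

Let $G_k=\max_{N_1\le j\le k}(|v_j|+|h_j|)$. By (A–3) and Kolmogorov's inequality, w.h.p.,

$$G_k\le C\big(\eta_1+X^*+o(1)\big)+\frac CN\sum_{j=N_1}^{k-1}G_j.$$

Gronwall's inequality gives $G_k\le Ce^{CK}(\eta_1+X^*+o(1))$. Taking $\eta_1$ small and $B$ large, we obtain $G_{KN}\le\eta_2$ with limiting probability as close to 1 as desired.

*Step 3: the mean price stays near $P$ forever.* Fix a small $\nu>0$. Choose $K$ large and then $\eta_2$ small. By Step 2, $p_{KN}$, $m_{KN}$ and $y_{KN}$ are within $\nu/2$ of $P$.

By (A–2) and a union bound, w.h.p. both $|M_k|$ and $|\sum_{j=N}^{k-1}\omega_ju_j\varepsilon_{j+1}|$ are at most $k^{3/5}$ for all $k\ge N$. Then (7) and (8) give, for $k\ge KN$,

$$|g_k|\le\nu,\qquad S_k|x_k|\le C(N+k^{3/5}),$$

where $C$ does not depend on $K$.

As long as $m_k$ and $y_k$ remain within $2\nu$ of $P$, Lemma 2(i) keeps $\sigma F_k>0$. Therefore

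$$\sigma x_k=\sigma\Big(b-\frac{\bar d_k-F_k}{2y_k-m_k}\Big)\ge|x^\circ|-C\nu\ge\frac{|x^\circ|}2. \tag{A–5}$$

It follows that $S_k\le C(N+k^{3/5})$. Apply (9) on successive dyadic intervals, and use (11), to obtain

$$|m_k-m_{KN}|+|y_k-m_k|\le C(K^{-1/2}+N^{-1/5}).$$

For large $K$ the right side is below $\nu/2$. By induction, $m_k$ and $y_k$ stay within $\nu$ of $P$ forever. The same dyadic bounds show that both converge to a common limit $m_\infty$.

*Step 4: the price stays near $P$ and converges.* Let $j\ge KN$, $|z-P|\le\nu$ and $0<\nu'\le\nu$. Suppose that $|p_j-z|\le\nu'$ and that, for all $k\ge j$,

$$|m_k-z|,\ |y_k-z|,\ |g_k|,\ |X_k-X_j|,\ |s_{k+1}-s_k|\ \le\ \nu'.$$

We claim that $|p_k-z|\le C\nu'$ for all $k\ge j$.

One side is immediate, because $\sigma(p_k-z)\ge\sigma(y_k-z)\ge-\nu'$. For the other, put $r_k=\sigma(f(z)/z-s_k)$. Lemma 1 gives

$$\sigma(p_k-z)=\pi_k(z)\big(zr_k+O(\nu')\big).$$

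For a large constant $C_1$, we thus have $r_j<C_1\nu'$, and $r_k\ge C_1\nu'$ implies $\sigma u_k\ge2\nu'/|x^\circ|$. In that event (A–5) gives $g_k-x_ku_k\le0$. By (5) and (7),

$$r_{k+1}-r_k\le\sigma(X_{k+1}-X_k).$$

Summing from the last upcrossing of $C_1\nu'$ shows that $r_k\le(C_1+3)\nu'$ always. This proves the claim.

First apply the claim with $j=KN$, $z=P$ and $\nu'=\nu$. Its hypotheses hold with limiting probability arbitrarily close to 1 when $B$ is large. Together with Step 2, this gives $|p_k-P|\le C\nu$ for all $k\ge N_1$.

Then take $z=m_\infty$ and $\nu'$ arbitrarily small. Since $S_k=o(k)$, we have $\liminf|u_j|=0$. Also $g_k\to0$, $X_k$ converges, and $s_{k+1}-s_k\to0$ by (5) and (9). So the hypotheses hold for some large $j$. Hence $p_k\to m_\infty$, and the estimates converge as well. As $\nu$ is arbitrary and $N_1=N+o(N)$, the lemma follows. □

**Proof of Lemma 5.** In each period, $|u_k|\ge\zeta_k$ with conditional probability at least $1/2$. By (A–2) and a union bound, w.h.p. this occurs in at least a third of the periods in $[k/2,k)$, for every $k\ge2n$. Together with $S_n\ge c\sqrt n$, this gives $S_k\ge c\sqrt k$ for all $k\ge n$.

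In the same way, w.h.p., for all $n\le i\le k$,

$$|M_k|\le k^{3/5},\qquad\Big|\sum_{j=i}^{k-1}\frac{\zeta_j\xi_j}{j+1}\Big|\le i^{-2/5}.$$

These bounds give (20).

For (21), apply (A–2) with $\lambda=n^{-1/4}$ and $t=\sqrt n$, revealing $\xi_j$ before $\varepsilon_{j+1}$. W.h.p., for all $k\ge n$,

$$\Big|\sum_{j=n}^{k-1}\omega_ju_j\varepsilon_{j+1}\Big|\le Cn^{-1/4}S_k+\sqrt n.$$

By the Cauchy–Schwarz inequality and $S_k\ge c\sqrt k$,

$$\sum_{j=n}^{k-1}\frac{|u_jM_j|}{j}\le C\sqrt{S_k}\,k^{1/10}=o(S_k).$$

Substituting in (8) gives (21).

For (22), stop at the first period that is not regular or violates $S_k\ge c\sqrt k$. Let

$$\mu_{j+1}=\frac{u_je_{j+1}-(\tilde u_jg_j-x_jV_j)}{S_j}.$$

By (7), these are martingale differences, and $|\mu_{j+1}|\le C\sqrt{V_j}/S_j$. Replacing $\omega_j/S_{j+1}$ by $1/S_j$ in (5) costs

$$O\Big(\frac{|u_j|}{jS_j}+\frac{|u_j|^3}{S_j^2}\Big)=o(V_j/S_j).$$

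Therefore

$$x_{j+1}-x_j=\frac{\tilde u_jg_j-(x_j+o(1))V_j}{S_j}+\mu_{j+1}. \tag{A–6}$$

Apply (A–2) with $\lambda=i^{9/20}$ and $t=i^{-2/5}$, and sum the failure probabilities over $i\ge n$. W.h.p., for all $n\le i\le k$,

$$\Big|\sum_{j=i}^{k-1}\mu_{j+1}\Big|\le Ci^{-1/20}\sum_{j=i}^{k-1}\frac{V_j}{S_j}+i^{-2/5}.$$

Finally, $J_k-x_k=(f(m_k)-g_k)/m_k-b$ is a Lipschitz function of $(m_k,g_k)$ on the regular range. By (20), its change from $i$ to $k$ is covered by the two $O$-terms in (22). □

**Proof of Proposition 1.** On $n\le k\le n+n^{3/4}$ the periods are regular, and $m_k\to p^*$ and $g_k\to\Delta$ uniformly. Stop at the end of this range, or when $|J_k|$ first reaches a small constant $\nu$. In the latter event $|p_k-p^*|\ge c\nu$, so it suffices to bound the stopping time.

Before stopping, $J_{k+1}-J_k=\omega_ku_ke_{k+1}/S_{k+1}+O(1/n)$. The calculation of (A–6), together with $\Delta>0$ and $\zeta_k^2/S_k=O(1/n)$, gives

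$$\mathbb E_k[J_{k+1}-J_k]=a_kJ_k/S_k+O(1/n),\qquad c\le a_k\le C.$$

Thus $\mathbb E_k[J_{k+1}^2-J_k^2]\ge cJ_k^2/S_k-C/n$, and so $\mathbb E\sum J_k^2/S_k\le C$. By (5), $S_k/S_n$ at the stopping time is bounded in probability. Losing an arbitrarily small probability, we may therefore also stop when $S_k>B\sqrt n$, for a fixed large $B$. Constants below may depend on $B$.

Let $Y_k=\sqrt nJ_k$ and $H_k=Y_{k+1}-Y_k$. Before stopping,

$$\mathbb E_kH_k=n^{-1/2}\big(a_k'Y_k+O(1)\big),\qquad \mathbb E_kH_k^2\ge cn^{-1/2},\qquad |H_k|\le C\big(n^{-1/2}|Y_k|+n^{-1/4}\big),$$

with $c\le a'_k\le C$. The middle bound uses $\mathbb E_ku_k^2\ge\zeta_k^2$ and $g_k-x_ku_k\ge\Delta/2$.

Choose large constants $\lambda$ and $y_0$. Let $\Phi$ be a smooth even function that equals $\cosh(\lambda y)$ on $[0,y_0]$, and for which $y\Phi'(y)$ is nondecreasing and eventually constant on $(0,\infty)$. In the second-order Taylor expansion of $\Phi(Y_{k+1})$, the remainder is $O(n^{-3/4})$.

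For $|Y_k|\le y_0$, the expected first two terms sum to at least

$$n^{-1/2}(c\lambda^2-C\lambda)\cosh(\lambda Y_k).$$

For $|Y_k|>y_0$, the inequality $\Phi''(y)\ge-\Phi'(y)/y$ shows that they sum to at least $cn^{-1/2}Y_k\Phi'(Y_k)$. In both cases,

$$\mathbb E_k[\Phi(Y_{k+1})-\Phi(Y_k)]\ge cn^{-1/2}.$$

Since $0\le\Phi(Y_k)\le C\log n$ up to the stopping time, the expected number of periods until stopping is $O(\sqrt n\log n)$. Markov's inequality completes the proof. □
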